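\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\dep}{\operatorname{dep}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ti}{\tilde{\imath}}
\newcommand{\tj}{\tilde{\jmath}}

\begin{document}

\title{A Variational Principle for the Convergence Time of the Gaussian Belief Propagation Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Gaussian Belief Propagation (BP) algorithm is known to converge exponentially on walk-summable Markov networks, at a rate bounded by the spectral radius of the matrix of absolute partial correlations. This bound can be far from the truth. This paper determines the number of iterations that the algorithm needs, up to absolute constants, for every walk-summable network with the worst choice of signs and for every grouping of its variables into blocks. The answer is a minimum over trial fields on the unwrapped tree, and the spectral radius bound corresponds to the zero field. We evaluate the minimum for uniformly elliptic models on a lattice of any dimension $d\ge2$, divided into $N^d$ blocks of side $L$. Both the convergence time and the reciprocal of the asymptotic decay exponent have exact order $\log L+N^2\log\log L$. The spectral radius bound gives $N^2L^2$.
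\end{abstract}

\begin{IEEEkeywords}
Gaussian belief propagation, walk summability, convergence rate, variational principle, domain decomposition.
\end{IEEEkeywords}

\section{Introduction}\label{sec1}

Belief Propagation (BP) \cite{Pearl} computes marginal distributions on a Markov network by exchanging messages between neighbours. It is exact on acyclic graphs. On loopy graphs, its cost as a distributed algorithm is set by the number of iterations it needs.

For Gaussian networks, convergence of the means was proved under diagonal dominance in \cite{Weiss} and under walk summability in \cite{MJW}. The latter condition reads $\rho(\bar R)<1$, where $\bar R$ is the matrix of absolute partial correlations. Zhang and Fu \cite{ZF} showed that the error after $k$ iterations is $O(\rho(\bar R)^k)$; see also \cite{MVR}. They observed faster convergence in simulations and asked how the bound can be improved.

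The asymptotic behaviour is governed by the spectral radius of a matrix built from the limiting variance messages \cite{SuWu}. These messages solve a nonlinear system, whose structure is studied in \cite{Watanabe}, so this description is hard to use outside symmetric examples. It also says nothing about the length of the transient. Less is known when each processor holds a block of variables. Blocks improve convergence \cite{Kamper}, and region-based versions of BP have been tested on elliptic equations \cite{Fanaskov}, but we know of no result that gives the order of the improvement.

The purpose of this paper is to determine the convergence time of Gaussian BP for each walk-summable network. Theorem~\ref{thm:1} shows that, for the worst signs, it equals the value of a minimisation problem up to absolute constants. The problem does not involve the messages. As with the Dirichlet principle for electrical networks, every trial field gives an upper bound, and the value is stable under bounded changes of the conductances. Theorem~\ref{thm:2} solves the problem on lattices. There the gain over the bound $\rho(\bar R)$ is exponential in the dependence on the block size, and doubly exponential when the blocks are numerous. Only a logarithmic slowdown remains, and it comes from the places where four blocks meet. Such cross points are a familiar difficulty in domain decomposition, where \cite{CP}, for example, handles them by a global solve on the interfaces.

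Several tools come from probability. The Hilbert space embedding of a tree used below goes back to \cite{Haagerup}. That equivariant embeddings bound the speed of a random walk is the theme of \cite{NP}. The forward and backward martingales are from \cite{LZ,NPSS}. The two logarithms in Theorem~\ref{thm:2} are suggested by the results of Spitzer \cite{Spitzer} and Gruet \cite{Gruet} on the winding of Brownian motion, which we do not use in the proofs.

Section~\ref{sec2} describes the algorithm and Section~\ref{sec3} defines the convergence time. Section~\ref{sec4} proves the variational principle, Section~\ref{sec5} applies it, and Section~\ref{sec6} concludes.

\section{Problem Formulation}\label{sec2}

Consider the density $p(x)\propto\exp\{-\frac12x^TAx+b^Tx\}$ with $A=\{a_{ij}\}$ symmetric and positive definite. Its graph $\mathcal G=(\mathcal V,\mathcal E)$ joins $i\ne j$ when $a_{ij}\ne0$, and is assumed connected. The quantity to be computed is the mean $\mu=A^{-1}b$.

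Partition $\mathcal V$ into \emph{blocks}. Distinct blocks $X,Y$ are neighbours if the submatrix $A_{XY}$ is nonzero. This defines the \emph{block graph}, and $\mathcal N_X$ denotes the set of neighbours of $X$. Gaussian BP on the block graph is the recursion
\begin{align}
A_{X\to Y}(k)&=A_{XX}-\sum_{Z\in\mathcal N_X\setminus Y}A_{XZ}A_{Z\to X}(k-1)^{-1}A_{ZX},\label{eq:bp1}\\
b_{X\to Y}(k)&=b_X-\sum_{Z\in\mathcal N_X\setminus Y}A_{XZ}A_{Z\to X}(k-1)^{-1}b_{Z\to X}(k-1),\label{eq:bp2}
\end{align}
where the sums are omitted for $k=0$. Let $A_X(k)$ and $b_X(k)$ be the same expressions with sums over all of $\mathcal N_X$. The estimate of the mean is $\mu_X(k)=A_X(k)^{-1}b_X(k)$. When every block is a single node, this is the algorithm of \cite{ZF}.

\section{Walk Summability}\label{sec3}

Let $\bar A$ have diagonal entries $a_{ii}$ and off-diagonal entries $-|a_{ij}|$. The model is \emph{walk-summable} if $\bar A$ is positive definite \cite{MJW}, and we assume this throughout. Rescaling the variables only rescales the iterates. Until Section~\ref{sec5} we therefore take $a_{ii}=1$, unless stated otherwise, and write
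\[
A=I-R,\qquad \bar A=I-\bar R,\qquad \bar P=\bar A^{-1},\qquad \delta=1-\rho(\bar R)>0 .
\]
A walk $w=(w_0,\dots,w_\zeta)$ in $\mathcal G$, of any length $\zeta\ge0$, has weight $\phi(w)=\prod_u r_{w_uw_{u+1}}$ and absolute weight $\bar\phi(w)=|\phi(w)|$. The \emph{matrix of a set of walks} has as its $(i,j)$ entry the sum of $\bar\phi(w)$ over the walks $w:i\to j$ in the set. The matrix of all walks is $\bar P$, which has positive entries, and $\mu_i=\sum_j\sum_{w:i\to j}\phi(w)b_j$. The symbol $\le$ between vectors or matrices is meant entrywise.

Among all models with a given $\bar R$, the slowest is $A=\bar A$, as Lemma~\ref{lem:walk} will show. We measure convergence on this model.

\begin{defn}\label{def:time}
For $A=\bar A$, let
\[
\epsilon(k)=\max_{b\ge0,\ b\ne0}\frac{b^T(\mu-\mu(k))}{b^T\mu}.
\]
The \emph{convergence time} is $\tau=\min\{k\ge1:\epsilon(k)\le\frac12\}$. The \emph{asymptotic rate} is $\theta=\limsup_k\epsilon(k)^{1/k}$.
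\end{defn}

These quantities are unchanged by rescaling. If $1\le k<\tau$, then for some $b\ge0$ some node has recovered less than half of its mean. Conversely, Lemma~\ref{lem:sub} will show that every $3\tau$ iterations halve the error bound, for all signs and all $b$. Thus $\tau$ plays the role that the mixing time plays for a Markov chain.

\section{Convergence Rate Analysis}\label{sec4}

\subsection{Unwrapped Tree Graph}

Let $\mathcal T$ be the unwrapped tree of the block graph with unlimited depth, that is, its universal covering tree. The group $\Gamma$ of covering transformations acts freely on the vertices and edges of $\mathcal T$, and transitively on the copies of each block. Replace each vertex of $\mathcal T$ by a copy of its block, and copy the entries of $A$ within and between adjacent blocks. We call the result the \emph{unwrapped network}, and write $\ti$ for a copy of node $i$.

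A walk $w$ in $\mathcal G$ lifts to a walk $\tilde w$ in the unwrapped network, uniquely once the copy of $w_0$ is chosen. The lift visits a set of vertices of $\mathcal T$. Let $\dep(w)$ be the largest distance from the first vertex to a visited one, and let $\diam(w)$ be the diameter of the visited set. Let $E_k$ be the matrix of the walks with $\dep(w)>k$. The next lemma is the block form of the argument in \cite{Weiss,MJW,ZF}.

\begin{lem}\label{lem:walk}
The recursion (\ref{eq:bp1})--(\ref{eq:bp2}) is well defined, and $|\mu-\mu(k)|\le E_k|b|$. If $A=\bar A$, then $\mu-\mu(k)=E_kb$.
\end{lem}

\begin{IEEEproof}
The vector $h=\bar P\mathbf 1>0$ satisfies $\bar Rh<h$. Its lift satisfies the same inequality on every finite part of the unwrapped network. Every such part is therefore walk-summable and positive definite. The recursion is block elimination, from the leaves, on the part within distance $k$ of a copy of $X$. Hence its pivots are invertible, and $\mu_X(k)$ is the root block of the solution on that part. Expanding this solution in walks shows that $\mu_i(k)$ is the sum of $\phi(w)b_{w_\zeta}$ over the walks from $i$ with $\dep(w)\le k$.
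\end{IEEEproof}

In particular, $\epsilon(k)=\max_{f\ge0,f\ne0}f^TE_kf/f^T\bar Pf$. Taking $f=\mathbf1$ gives
\begin{equation}\label{eq:moment}
\sum_w\bar\phi(w)e^{\alpha\dep(w)}<\infty\qquad\text{for }0<\alpha<\log(1/\theta).
\end{equation}

The diameter has the advantage of being unchanged when a walk is reversed. Let $S_k$ be the matrix of the walks with $\diam(w)\ge k$. It is symmetric, and
\begin{equation}\label{eq:sandwich}
S_{2k+1}\le E_k\le S_{k+1}.
\end{equation}
Put $k_0=2\tau+1\le3\tau$. Let $F$ be the matrix of the walks whose diameter first reaches $k_0$ at their last step.

\begin{lem}\label{lem:sub}
We have $F\bar P=\bar PF^T$, $\rho(F)\le\frac12$, and $S_{mk_0}\le F^m\bar P$ for all $m\ge0$. Consequently, for all signs, all $b$ and all $k$,
\begin{equation}\label{eq:decay}
\epsilon(k)\le2^{-\lfloor k/(3\tau)\rfloor},\qquad
\|\mu(k)-\mu\|_2\le2^{-\lfloor k/(3\tau)\rfloor}\,\frac{\|b\|_2}{\delta}.
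\end{equation}
\end{lem}

\begin{IEEEproof}
The diameter grows by at most one per step and is subadditive under concatenation. Cutting a walk when its diameter first reaches $k_0$ gives $S_{k_0}=F\bar P$ and $S_{k_0+k}\le FS_k$. Since $S_{k_0}$ is symmetric and $S_0=\bar P$, the first and third claims follow.

By the Perron--Frobenius theorem there is a nonzero $f\ge0$ with $F^Tf=\rho(F)f$. Then $S_{k_0}f=\rho(F)\bar Pf$, and (\ref{eq:sandwich}) gives
\[
\rho(F)=\frac{f^TS_{k_0}f}{f^T\bar Pf}\le\epsilon(\tau)\le\frac12 .
\]
The matrix $M=\bar P^{-1/2}S_{k_0}\bar P^{-1/2}$ is symmetric and similar to $F$, so $\|M\|_2\le\frac12$. For $m=\lfloor k/(3\tau)\rfloor$ we have $E_k\le F^m\bar P=\bar P^{1/2}M^m\bar P^{1/2}$. Together with Lemma~\ref{lem:walk} and $\|\bar P\|_2=1/\delta$, this gives (\ref{eq:decay}).
\end{IEEEproof}

\subsection{Trial Fields}

Orient the edges of the block graph arbitrarily and lift the orientation to $\mathcal T$. Let $\mathcal H$ be the Hilbert space of square-summable real functions on the edges of $\mathcal T$. The group $\Gamma$ acts on it isometrically.

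For vertices $t,t'$ of $\mathcal T$, let $[t,t']\in\mathcal H$ be the unit flow along the path from $t$ to $t'$. Its entries are $\pm1$ on the path, according to orientation, and $0$ elsewhere. Thus
\[
[t,t']+[t',t'']=[t,t''],\qquad \|[t,t']\|^2=\operatorname{dist}(t,t').
\]
For nodes of the unwrapped network, $[\ti,\tj]$ denotes the flow between their blocks.

\begin{defn}\label{def:field}
A \emph{trial field} assigns a vector $\xi(\ti)\in\mathcal H$ to every node of the unwrapped network, with $\xi(\gamma\ti)=\gamma\xi(\ti)$ for all $\gamma\in\Gamma$. Its \emph{mismatch} on an edge is
\[
\nabla\xi(\ti,\tj)=[\ti,\tj]+\xi(\tj)-\xi(\ti).
\]
The norms of these vectors do not depend on the copies, and we write them as $\|\xi_i\|$ and $\|\nabla\xi_{ij}\|$. Define
\[
W(\xi)=\max_i\|\xi_i\|^2,\qquad
K(\xi)=\max_{h\ge0,\ h\ne0}\frac{\sum_{i\ne j}|a_{ij}|\,h_ih_j\|\nabla\xi_{ij}\|^2}{h^T\bar Ah},\qquad
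\mathcal D=\inf_\xi\{W(\xi)+K(\xi)\},
\]
where the sum is over ordered pairs.
\end{defn}

A trial field amounts to a free choice of one flow for each node of $\mathcal G$. The quantities $W$ and $K$ are unchanged by rescaling the variables. Fix a vertex $o$ of $\mathcal T$ and put $\Phi(\ti)=[o,\ti]+\xi(\ti)$. Then $\nabla\xi$ is the increment of $\Phi$ along an edge. So $\Phi$ is a smoothed position in the tree: $W$ measures how far it has been moved and $K$ how rough it remains.

Every trial field bounds the error.

\begin{lem}\label{lem:upper}
For every trial field and every $k\ge0$, $\epsilon(k)\le29\,(W(\xi)+K(\xi))/(k+1)$.
\end{lem}

\begin{IEEEproof}
Fix a nonzero $f\ge0$, and put $h=\bar Pf>0$ and $Z=f^T\bar Pf=h^T\bar Ah$. Give the walk $w$ the probability $f_{w_0}\bar\phi(w)f_{w_\zeta}/Z$. This law is invariant under reversal. It is the law of the Markov chain that starts at $i$ with probability $f_ih_i/Z$, moves from $i$ to $j$ with probability $\bar r_{ij}h_j/h_i$, and stops at $i$ with probability $f_i/h_i$. The expected number of steps from $i$ to $j$ is $h_i\bar r_{ij}h_j/Z$.

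Lift the walk, and put $\Phi_u=\Phi(\tilde w_u)$. Let $\Delta_u=\Phi_{u+1}-\Phi_u$ for $u<\zeta$ and $\Delta_u=0$ otherwise. Then $\E\sum_u\|\Delta_u\|^2\le K$.

Let $D_u$ be the conditional mean of $\Delta_u$ given the chain up to time $u$. For $u\le\zeta$ it is a fixed function of $\tilde w_u$. The sums $M_t=\sum_{u<t}(\Delta_u-D_u)$ form a martingale in $\mathcal H$. By the inequalities of Doob and Jensen,
\[
\E\sup_t\|M_t\|^2\le4K,\qquad \E\sup_u\|D_u\|^2\le\E\sum_u\|D_u\|^2\le K .
\]
Form $M'$ in the same way from the reversal of $\tilde w$. The norms $\|M'_t\|$ do not depend on the choice of lift, so $\sup\|M'_t\|$ has the same law as $\sup\|M_t\|$. For $0\le s\le t\le\zeta$,
\[
M_t-M_s=\Phi_t-\Phi_s-\sum_{u=s}^{t-1}D_u,\qquad
M'_{\zeta-s}-M'_{\zeta-t}=\Phi_s-\Phi_t-\sum_{u=s+1}^{t}D_u .
\]
Subtracting these identities gives
\[
2(\Phi_t-\Phi_s)=(M_t-M_s)-(M'_{\zeta-s}-M'_{\zeta-t})+D_s-D_t .
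\]
Hence $\max_{s,t}\|\Phi_t-\Phi_s\|$ has $L^2$ norm at most $5\sqrt K$. Also $\sqrt{\diam(w)}\le\max_{s,t}\|\Phi_t-\Phi_s\|+2\sqrt W$. Therefore
\[
\E\diam(w)\le(5\sqrt K+2\sqrt W)^2\le29(K+W).
\]
By (\ref{eq:sandwich}), $f^TE_kf/Z\le\Pr\{\diam(w)\ge k+1\}$, and Markov's inequality finishes the proof.
\end{IEEEproof}

For the converse we must build a trial field from the fact that BP converges. We use an inequality of Donsker--Varadhan type \cite{DV}.

\begin{lem}\label{lem:super}
For each ordered pair of adjacent nodes let $\psi_{ij}$ be a real random variable, with $\psi_{ji}$ distributed as $-\psi_{ij}$. Suppose $\sum_j\bar r_{ij}\E e^{\psi_{ij}}\le1$ for all $i$. Then, for every $h\ge0$,
\[
h^T\bar Ah\ge\frac12\sum_{i,j:\ h_ih_j>0}\bar r_{ij}h_ih_j\,\E\eta_{ij}^2,\qquad \eta_{ij}=\psi_{ij}+\log\frac{h_i}{h_j}.
\]
\end{lem}

\begin{IEEEproof}
With all double sums taken over $h_ih_j>0$,
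\[
\sum_ih_i^2\ge\sum_{i,j}\bar r_{ij}h_ih_j\,\E e^{\eta_{ij}}=\sum_{i,j}\bar r_{ij}h_ih_j\,\E\cosh\eta_{ij}.
\]
Now use $\cosh\eta\ge1+\eta^2/2$.
\end{IEEEproof}

\begin{lem}\label{lem:lower}
Let $f>0$ and $\alpha>0$, and suppose that
\begin{equation}\label{eq:hyp}
\sum_{w:\ w_0=i}\bar\phi(w)f_{w_\zeta}e^{\alpha\dep(w)}\le C\,(\bar Pf)_i\qquad\text{for all }i.
\end{equation}
Then there is a trial field with $K(\xi)\le1/\alpha$ and $W(\xi)\le C/\alpha$.
\end{lem}

\begin{IEEEproof}
Attach independent standard Gaussian variables $g_e$ to the edges of $\mathcal T$, and write $g(v)=\sum_eg_ev_e$ for $v\in\mathcal H$. Put $s=\sqrt{2\alpha}$, so that $\E e^{sg(v)}=e^{\alpha\|v\|^2}$. Lifting each walk from $\ti$, define
\[
U(\ti)=\sum_{w:\ w_0=i}\bar\phi(w)f_{w_\zeta}\exp\{s\,g([\ti,\tilde w_\zeta])\},\qquad Y(\ti)=\log\frac{U(\ti)}{(\bar Pf)_i}.
\]

We first bound $\E Y^2$. Since $\|[\ti,\tilde w_\zeta]\|^2\le\dep(w)$, we have $\E e^Y\le C$, and so $\E Y_+^2\le C$. The numbers $\bar\phi(w)f_{w_\zeta}/(\bar Pf)_i$ are probabilities. Let $v$ be the average of $[\ti,\tilde w_\zeta]$ with respect to them. Jensen's inequality gives $Y\ge s\,g(v)$ and $\alpha\|v\|^2\le\log C$. Hence $\E Y_-^2\le s^2\|v\|^2/2\le\log C$, and $\E Y^2\le2C$.

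Define $\xi(\ti)_e=s^{-1}\E[g_eY(\ti)]$. Bessel's inequality gives $\|\xi(\ti)\|^2\le2C/s^2=C/\alpha$. The law of $g$ is invariant under $\Gamma$, so $\xi$ is a trial field.

For adjacent copies $\ti,\tj$ put
\[
\psi_{ij}=s\,g([\ti,\tj])+\log U(\tj)-\log U(\ti).
\]
This expression is antisymmetric, and its law depends only on $(i,j)$. Splitting off the first step of the walks in $U(\ti)$ gives $\sum_j\bar r_{ij}e^{\psi_{ij}}=1-f_i/U(\ti)\le1$. Moreover $\E[g_e\psi_{ij}]=s\,\nabla\xi(\ti,\tj)_e$. By Bessel's inequality, $\E(\psi_{ij}+c)^2\ge2\alpha\|\nabla\xi_{ij}\|^2$ for every constant $c$. Lemma~\ref{lem:super} now yields $K(\xi)\le1/\alpha$.
\end{IEEEproof}

\subsection{Main Result}

\begin{thm}\label{thm:1}
For every walk-summable model and every partition into blocks,
\begin{equation}\label{eq:main}
\frac{\mathcal D}{120}\le\tau\le58\,\mathcal D+1 .
\end{equation}
Moreover, the asymptotic rate satisfies
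\begin{equation}\label{eq:theta}
\inf_\xi K(\xi)\le\frac1{\log(1/\theta)}\le5\tau ,
\end{equation}
where the middle term is $0$ if $\theta=0$.
\end{thm}

\begin{IEEEproof}
The upper bound in (\ref{eq:main}) follows from Lemma~\ref{lem:upper}.

For the lower bound, let $f=\sum_{m\ge0}(\frac32F^T)^m\mathbf1$, which converges by Lemma~\ref{lem:sub}, and let $h=\bar Pf$. Then $F^Tf\le\frac23f$, so $Fh=\bar PF^Tf\le\frac23h$ and $S_{mk_0}f\le(\frac23)^mh$. Take $\alpha=1/(4k_0)$. Since $\dep(w)\le\diam(w)$, the left side of (\ref{eq:hyp}) is at most
\[
\sum_{m\ge0}e^{(m+1)/4}(2/3)^mh_i\le9h_i .
\]
Lemma~\ref{lem:lower} gives $\mathcal D\le10/\alpha=40k_0\le120\tau$.

The second inequality in (\ref{eq:theta}) follows from (\ref{eq:decay}). For the first, let $0<\alpha<\log(1/\theta)$. By (\ref{eq:moment}), condition (\ref{eq:hyp}) holds with $f=\mathbf 1$ and some finite $C$. Hence $\inf_\xi K(\xi)\le1/\alpha$.
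\end{IEEEproof}

\begin{cor}\label{cor:1}
Let $A,A'$ be walk-summable matrices, not necessarily of unit diagonal, with the same graph and the same blocks. Suppose $|a'_{ij}|\le\Lambda_1|a_{ij}|$ for $i\ne j$ and $h^T\bar Ah\le\Lambda_2h^T\bar A'h$ for all $h$, where $\Lambda_1,\Lambda_2\ge1$. Then $\tau'\le7000\,\Lambda_1\Lambda_2\,\tau$.
\end{cor}

\begin{IEEEproof}
The trial fields are the same, $W'=W$ and $K'\le\Lambda_1\Lambda_2K$. Apply (\ref{eq:main}) twice.
\end{IEEEproof}

For example, if every conductance of a grounded resistor network is changed by a bounded factor, then the convergence time changes by a bounded factor, however small $\delta$ is.

\section{Illustrating Examples}\label{sec5}

\subsection{Two Simple Trial Fields}

For single-node blocks, the field $\xi=0$ has $W=0$ and $K=\rho(\bar R)/\delta$. This recovers the bound of \cite{ZF}, up to a constant factor in the number of iterations. For general blocks it gives $K=\rho_J/(1-\rho_J)$, where $\rho_J$ is the rate of the block Jacobi iteration for $\bar A$.

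Next, take single-node blocks and suppose that $\mathcal E$ can be partitioned into paths of lengths between $s$ and $2s$ whose interior nodes have degree two. Put $\xi=0$ at the ends of each path and interpolate $\Phi$ linearly along it. Then $\|\nabla\xi_{ij}\|^2\le1/s$ and $W\le s/2$, so $\mathcal D\le s/2+1/(s\delta)$ for arbitrary weights. If $s$ can be taken of order $\delta^{-1/2}$, then $\tau=O(\delta^{-1/2})$.

\subsection{Lattice Networks}

Let $d\ge2$, $N\ge2$ and $L\ge1$ be integers. Take $\mathcal V=\{\frac12,\frac32,\dots,NL-\frac12\}^d$ with nearest-neighbour edges. Divide $[0,NL]^d$ into $N^d$ cubes of side $L$, and let the nodes in each cube form a block. Assume that
\begin{equation}\label{eq:lattice}
h^T\bar Ah=\sum_{\{i,j\}}c_{ij}(h_i-h_j)^2+\sum_iq_ih_i^2,\qquad 1\le c_{ij}\le\Lambda,\quad q_i\ge0 .
\end{equation}
The first sum is over the lattice edges with at least one end in $\mathcal V$, and $h=0$ outside $\mathcal V$. As before, $\delta$ refers to the model rescaled to unit diagonal. Thus $h^T\bar Ah\ge\delta\|h\|_2^2$.

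Put $\ell=\log(L+2)$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $d$ and $\Lambda$. When $q=0$ we have $\delta\asymp(NL)^{-2}$.

For a point of a cube and an axis $a$, let $z_a\in[0,L/2]$ be the distance to the nearer of the two facets perpendicular to that axis. Let $s_1\le s_2\le s_3$ be the three smallest of the numbers $z_1,\dots,z_d,L/2$. So $s_2$ is small near the faces of codimension two, where four cubes meet. Define
\[
V=\frac1{(1+s_2)^2\left(1+\log\frac{1+s_3}{1+s_2}\right)} .
\]
This function changes by a bounded factor over a bounded distance.

Near a face of codimension two, the unwrapped network is a spiral staircase. The following field averages the position over more turns of the spiral as the face is approached.

\begin{lem}\label{lem:spiral}
There is a trial field with $W(\xi)\lesssim\ell$ and $\|\nabla\xi_{ij}\|^2\lesssim V(i)$ on every edge.
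\end{lem}

\begin{IEEEproof}
We work in the covering tree for the tiling of all of $\mathbb R^d$ by cubes. It contains $\mathcal T$, and discarding the coordinates outside $\mathcal T$ increases neither $\|\xi_i\|$ nor $\|\nabla\xi_{ij}\|$. We define $\xi$ at every point with $s_2>0$ of every copy $t_0$ of a cube.

Choose two perpendicular facets at distances $s_1$ and $s_2$ from the point. The four cubes around their intersection lift to a two-sided path $(t_m)_{m\in\mathbb Z}$, where $t_1$ lies across the first facet and $t_{-1}$ across the second. Put
\[
\beta=\frac{s_1}{2s_2},\qquad\omega=\frac12+\log\frac{s_3}{s_2},\qquad\chi(u)=\frac12\Big(1-\frac u\omega\Big)_+,
\]
\begin{equation}\label{eq:spiral}
\xi=\sum_{m\ge0}\chi(m+\beta)[t_m,t_{m+1}]+\sum_{m\ge0}\chi(m+1-\beta)[t_{-m},t_{-m-1}].
\end{equation}

The choice of facets is ambiguous only if $s_1=s_2$ or $s_2=s_3$. If $s_1=s_2<s_3$, then $\beta=\frac12$ and exchanging the facets exchanges the two sums. If $s_2=s_3$, then $\omega=\frac12$ and $\xi=\frac12(1-s_1/s_2)[t_0,t_1]$. This does not involve the second facet, and it vanishes if the first is ambiguous. So $\xi$ is well defined and continuous in each cube. The rule is the same in every copy, so its values at the nodes form a trial field.

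On the facet between $t_0$ and $t_1$ we have $\beta=0$. The value $\xi'$ computed from $t_1$ is obtained by replacing $t_m$ with $t_{1-m}$ in (\ref{eq:spiral}), which gives $\xi=[t_0,t_1]+\xi'$. Hence $\Phi$ is continuous across facets.

At most $2\omega+1\le4\omega$ coefficients in (\ref{eq:spiral}) are nonzero, and each is at most $\frac12$. At a node $s_2\ge\frac12$, so $W\le\frac12+\log L$.

Now move at unit speed along a lattice edge. Only one coordinate varies, so $s_2\ge\frac12$ throughout. Almost everywhere $|\beta'|\le1/s_2$ and $|\omega'|\le2/s_2$, so each nonzero coefficient has derivative at most $3/(2\omega s_2)$ in absolute value. Therefore $\|\Phi'\|^2\le9/(\omega s_2^2)\lesssim V$. Integrating along the edge proves the lemma.
\end{IEEEproof}

\begin{lem}\label{lem:hardy}
For every block $X$ and every $h\ge0$,
\[
\sum_{i\in X}V(i)h_i^2\lesssim\ell\sum_{\{i,j\}\in\mathcal E,\ i,j\in X}(h_i-h_j)^2+\frac{\log(1+\ell)}{L^2}\sum_{i\in X}h_i^2 .
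\]
\end{lem}

\begin{IEEEproof}
Interpolate $h$ multilinearly on the convex hull of $X$, and extend it to the cube by nearest-point projection. The resulting function $\hat h$ is at least $2^{-d}h_i$ on the unit cell centred at $i$. Also $\int\hat h^2\le\sum h_i^2$ and $\int|\nabla\hat h|^2\lesssim\sum(h_i-h_j)^2$. It thus suffices to prove the inequality with integrals, on one corner subcube $[0,L/2]^d$ with coordinates $z_a$.

Consider the region where $z_1,z_2$ are the two smallest coordinates. Fix the other coordinates and let $S=\min\{z_3,\dots,z_d,L/2\}$. In this region $s_3=S$ and $s_2=r:=\max\{z_1,z_2\}\le S$. Write $(z_1,z_2)=r(1,y)$ or $r(y,1)$ with $0\le y\le1$. The area element is $r\,dr\,dy$.

On one ray let $u(r)=\hat h$ and $D=\int_0^Su'(r)^2r\,dr$. For $S/2\le r'\le S$, the Cauchy--Schwarz inequality gives $(u(r)-u(r'))^2\le D\log(2S/r)$. Averaging over $r'$, we get
\[
u(r)^2\lesssim D\log\frac{2S}r+\frac1{S^2}\int_0^Su(r')^2r'\,dr' .
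\]
Direct integration, using $\log\frac{2S}r\le\log2+\log\frac{1+S}{1+r}+\frac1r$, shows that
\[
\int_0^SVr\,dr\le\log(1+\ell),\qquad\int_0^SV\log\frac{2S}r\;r\,dr\lesssim\ell .
\]
Integrate over the remaining variables and sum over the pairs of axes. This gives
\[
\int V\hat h^2\lesssim\ell\int|\nabla\hat h|^2+\log(1+\ell)\int\frac{\hat h^2}{s_3^2}.
\]
For $d=2$ we have $s_3=L/2$ and the proof is complete. For $d\ge3$, we have $s_3^{-2}\le3\sum_{a<b<c}(z_a^2+z_b^2+z_c^2)^{-1}$. Hardy's inequality $\int u^2/|z|^2\le4\int|\nabla u|^2$ in $\mathbb R^3$, applied after reflection and a cutoff at scale $L$, bounds the last integral by a constant times $\int|\nabla\hat h|^2+L^{-2}\int\hat h^2$. Since $\log(1+\ell)\le\ell$, the lemma follows.
\end{IEEEproof}

The next lemma shows that no trial field avoids the double logarithm. In a planar layer of nodes, a \emph{cross point} is a corner shared by four blocks. For $1\le r\le L$, its $r$-th \emph{ring} is the cycle of $8r-4$ nodes in the layer at distance $r-\frac12$ from it in the maximum norm.

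\begin{lem}\label{lem:slice}
Consider a planar $3L\times2L$ array of nodes that meets six blocks in $L\times L$ squares. For every trial field, the sum $J$ of $\|\nabla\xi_{ij}\|^2$ over the edges of the array satisfies $J\gtrsim\log(1+\ell)$.
\end{lem}

\begin{IEEEproof}
Let $p,p'$ be the two cross points inside the array, and let $Q$ be one of the two squares that have both as corners. We use the discrete Poincar\'e inequality: on a planar rectangle of bounded aspect ratio, the mean square deviation of a function from its mean is at most a constant times the sum of its squared differences along edges. It applies to $\mathcal H$-valued functions coordinate by coordinate.

\emph{Step 1: a bound on each ring.} Let $i$ lie on the $r$-th ring of $p$. Going round the ring $m$ times moves a distance $4m$ in $\mathcal T$. Hence $2\sqrt m\le2\|\xi_i\|+m\sum_{\rm ring}\|\nabla\xi\|$. Taking $m=\lfloor4\|\xi_i\|^2\rfloor+1$ gives $\sum_{\rm ring}\|\nabla\xi\|\ge m^{-1/2}$, and so
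\begin{equation}\label{eq:ring}
\sum_{\rm ring}\|\nabla\xi\|^2\ge\frac1{32\,r\,(1+\|\xi_i\|)^2}.
\end{equation}

\emph{Step 2: the size of $\xi$ on $Q$.} Let $v$ be the mean of $\xi$ over a copy of $Q$. Let $\gamma,\gamma'\in\Gamma$ correspond to going once round $p$ and $p'$ from this copy. By the Poincar\'e inequality, the means of $\Phi$ over adjacent lifted squares differ by $O(\sqrt J)$. Therefore
\[
\|\gamma v-v\|+\|\gamma'v-v\|\lesssim1+\sqrt J .
\]
The elements $\gamma,\gamma'$ freely generate a free group, which acts freely on the edges of $\mathcal T$. So $\mathcal H$ is a direct sum of copies of its regular representation. In that representation the sum of the two generators and their inverses has norm $2\sqrt3$ \cite{Kesten}. It follows that
\[
\|\gamma v-v\|^2+\|\gamma'v-v\|^2\ge(4-2\sqrt3)\|v\|^2 .
\]
Hence $\|v\|^2\lesssim1+J$. By the Poincar\'e inequality again, the mean of $\|\xi_i\|^2$ over $Q$ is $O(1+J)$.

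\emph{Step 3: summing over scales.} Give $Q$ the coordinates $\{1,\dots,L\}^2$, counted from $p$. Let $M$ be the largest integer with $2^{M+1}-1\le L$, so that $M+1\asymp\ell$. For $0\le m\le M$, let $Q_m=\{2^m,\dots,2^{m+1}-1\}^2$, and let $y_m$ be one plus the root mean square of $\|\xi_i\|$ over $Q_m$. Let $J_m$ be the part of $J$ from edges whose ends both lie on rings of $p$ with $2^m\le r<2^{m+2}$. Then $\sum_mJ_m\le2J$, and Step~2 gives $y_M^2\lesssim1+J$.

At least half of the nodes of $Q_m$ have $1+\|\xi_i\|\le2y_m$. They occupy at least $2^m/4$ rings, so (\ref{eq:ring}) gives $J_m\gtrsim y_m^{-2}$. For $m<M$, the Poincar\'e inequality on $\{2^m,\dots,2^{m+2}-1\}^2$ gives $|y_m-y_{m+1}|\lesssim\sqrt{J_m}$. Consequently,
\[
\log\frac{y_m}{y_{m+1}}\le\frac{|y_m-y_{m+1}|}{y_{m+1}}\lesssim\sqrt{J_mJ_{m+1}} .
\]
Summing, we obtain $y_m^2\lesssim e^{CJ}$ for all $m$, with an absolute constant $C$. Thus $2J\ge\sum_mJ_m\gtrsim\ell e^{-CJ}$. Since $\ell>1$, this forces $J\gtrsim\log(1+\ell)$.
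\end{IEEEproof}

\begin{thm}\label{thm:2}
For every model satisfying (\ref{eq:lattice}), with $\ell=\log(L+2)$,
\begin{equation}\label{eq:latup}
\tau\lesssim\ell+\frac{\log(1+\ell)}{\delta L^2}.
\end{equation}
If $q=0$, then for all $N\ge2$ and $L\ge1$,
\begin{equation}\label{eq:law}
\tau\asymp\frac1{\log(1/\theta)}\asymp\ell+N^2\log(1+\ell).
\end{equation}
\end{thm}

\begin{IEEEproof}
For the field of Lemma~\ref{lem:spiral}, the numerator of $K$ is at most a constant times $\sum_iV(i)h_i^2$. Sum Lemma~\ref{lem:hardy} over the blocks, and use (\ref{eq:lattice}) and $\|h\|_2^2\le h^T\bar Ah/\delta$. This bounds $W+K$ by a constant times the right side of (\ref{eq:latup}). Theorem~\ref{thm:1} gives (\ref{eq:latup}) and the upper bounds in (\ref{eq:law}).

Now let $q=0$. By (\ref{eq:theta}), it remains to bound $1/\log(1/\theta)$ from below by each of the two terms in (\ref{eq:law}).

For the first term, use the coordinates $x_1,\dots,x_d$ of $[0,NL]^d$. Let $\sigma_{ij}=1$ or $-1$ if the step $i\to j$ crosses the wall $\{x_1<L,\ x_2=L\}$ upwards or downwards, and $\sigma_{ij}=0$ otherwise. This depends only on the blocks of $i$ and $j$, so its sum $\sigma(w)$ along a walk satisfies $|\sigma(w)|\le\dep(w)$.

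Let $0<\alpha<\log(1/\theta)$. By (\ref{eq:moment}), $U_i=\sum_{w:\,w_0=i}\bar\phi(w)e^{\alpha\sigma(w)}$ is finite. Splitting off the first step shows that $\psi_{ij}=\alpha\sigma_{ij}+\log(U_j/U_i)$ satisfies the hypothesis of Lemma~\ref{lem:super}. In each layer parallel to the first two axes, put
\[
h=\log\frac{L+1}r\,\prod_{a\ge3}\Big(1-\frac{|x_a-L|}L\Big)_+
\]
on the $r$-th ring of the cross point $x_1=x_2=L$, and put $h=0$ elsewhere. Then $h^T\bar Ah\lesssim L^{d-2}\ell$.

Apply Lemma~\ref{lem:super} to the rescaled vector $(a_{ii}^{1/2}h_i)$. The numbers $\eta_{ij}$ sum to $\pm\alpha$ round each ring on which $h>0$, so their squares sum to at least $\alpha^2/(8r)$. Hence
\[
L^{d-2}\ell\gtrsim\alpha^2L^{d-2}\sum_{r=1}^L\frac1r\log^2\frac{L+1}r\gtrsim\alpha^2L^{d-2}\ell^3 .
\]
This proves $1/\log(1/\theta)\gtrsim\ell$, which suffices when $N<16$.

For the second term, let $N\ge16$ and put $h_i=\min\{1,4d_i/(NL)\}$, where $d_i$ is the distance from $i$ to the boundary of $[0,NL]^d$. Then $h^T\bar Ah\lesssim(NL)^{d-2}$. The set where $h=1$ contains at least a constant times $N^dL^{d-2}$ disjoint arrays of the kind in Lemma~\ref{lem:slice}. So every trial field has $K(\xi)\gtrsim N^2\log(1+\ell)$, and (\ref{eq:theta}) completes the proof.
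\end{IEEEproof}

For comparison, when $q=0$ the bound $\rho(\bar R)$ corresponds to order $N^2L^2$ iterations. Block Jacobi needs at least order $N^2L$, as the last test function shows when $\xi=0$. For $L=1$, (\ref{eq:law}) says that the bound of \cite{ZF} has the correct order on lattices. For large $L$, Gaussian BP needs order $\log L+N^2\log\log L$ iterations, with no overlap, tuning parameter or global communication. These are iteration counts: each iteration solves linear systems within the blocks and sends a vector and a matrix indexed by the nodes along each interface.

\section{Conclusions}\label{sec6}

We have shown that the convergence time of Gaussian BP on a walk-summable network equals the value $\mathcal D$ of a variational problem, up to absolute constants. The spectral radius bound comes from one trial field, and better fields give better bounds until the true order is reached. On lattices this order is $\log L+N^2\log\log L$.

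The upper bounds hold for all signs of the partial correlations. The lower bounds are for the worst signs, so a particular signed model may converge faster through cancellation. A variational description that accounts for such cancellation, or that applies without walk summability, remains to be found.

\end{document}
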